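# How Much Do Extra Secants Help? Global and Nearly Sharp Rates for Multisecant BFGS

Claude

*Autonomous unpublished manuscript*

## Abstract

Multisecant quasi-Newton (QN) methods fit the Hessian estimate to the last $q$ gradient differences. Lee and Sun showed that a symmetrized, diagonally perturbed multisecant BFGS method converges superlinearly when it starts near the solution. Their theorem gives no rate and does not separate $q>1$ from $q=1$.

We analyze the same update, with backtracking and a secant rejection test, on smooth strongly convex functions of $n>q$ variables. From any initial point and any positive definite initial matrix, the method converges Q-superlinearly, and its relative error after $t$ iterations is at most

$$\Big(2\cos\frac{\pi}{q+3}\Big)^{-t^2/(n-q)+O(t^{3/2})}.$$

Quadratic examples show that the leading exponent is exact when $n=q+1$, and is within 4% of the worst case for all $2\le q<n$. It follows that the worst-case exponent with two or more secants exceeds that of classical BFGS by a factor greater than $4/3$, with no additional gradient evaluations.

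## 1 Introduction

The problem studied here is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x),$$

where $f$ is convex and twice continuously differentiable. Write $g_t=\nabla f(x_t)$. A QN method replaces the Newton direction by $-B_t^{-1}g_t$ and learns $B_t$ from the pairs

$$s_i=x_{i+1}-x_i,\qquad y_i=g_{i+1}-g_i.$$

Classical methods impose $B_{t+1}s_t=y_t$. Multisecant methods ask for $B_{t+1}s_i\approx y_i$ on the last $q$ pairs. When $f$ is not quadratic, these equations usually have no symmetric solution, so they must be relaxed.

Lee and Sun [1] relax them by symmetrizing the update and adding a shift $\mu_tI$. Their Theorem 4.1 gives Q-superlinear convergence, provided the initial iterates are close to the minimizer and $\sum_t\mu_t$ is small. This leaves three questions. Does the method converge from a distant start? How fast does it converge? Do the extra secants improve the worst case?

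### 1.1 Related works

Multisecant BFGS is due to Schnabel [2], who also proposed discarding nearly dependent secants. Scieur et al. [3] obtain symmetry by a least-squares fit, and Gubarev [4] chooses the number of secants adaptively. The closest result to ours is the theorem of [1].

For single-secant BFGS, the non-asymptotic bounds surveyed in [5] have the form $\exp(-\Omega(t\ln t))$, both locally [6, 7] and globally [8].

Faster bounds are known for methods that query the Hessian. Greedy and random updates reach $(1-1/n)^{t(t-1)/2}$ locally [9]. Block updates with $k$ fresh Hessian-vector products per iteration reach $(1-k/n)^{t(t-1)/2}$ [10]. Gao and Goldfarb [11] proved global superlinear convergence of a filtered block BFGS method that also uses such products. Kumada, Marumo and Takeda [5] obtain $\exp(-\Omega(t^2/n))$ globally from approximate generalized eigenvectors of the Hessian, and a doubly exponential rate from exact ones. These results concern newly acquired curvature information, and do not measure the value of reusing old secants.

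Doubly exponential local rates are also known for BFGS with exact line search and for Broyden's nonsymmetric method; see [5, Section 2]. We show that the multisecant BFGS method studied here has such a worst-case rate exactly when $q\ge n$.

### 1.2 Contributions and outline

This paper establishes

1. global Q-superlinear convergence of the update of [1], with no smallness condition on the initialization or the shifts;
2. a rate whose leading term is an explicit function of $n$ and $q$ alone;
3. nearly matching lower bounds, which prove that reusing secants improves the worst case.

Section 2 recalls the update and Section 3 specifies the algorithm. Section 4 states the convergence theorem and Section 5 the lower bounds. The proofs are in the appendices.

## 2 Quasi-Newton methods

Norms are Euclidean or spectral unless marked otherwise. We write $\operatorname{sym}A=(A+A^\top)/2$, and $\operatorname{Diag}A$ for the diagonal part of $A$. The inverse Hessian estimate is $H_t=B_t^{-1}$.

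A *window* is a list of consecutive pairs $(s_i,y_i)$, stored as the columns of matrices $S$ and $Y$. The symmetrized inverse update analyzed in [1, Appendix A.3] is

$$\mathcal U(H,S,Y)=VHV^\top+S\operatorname{sym}\big((S^\top Y)^{-1}\big)S^\top,\qquad V=I-S(Y^\top S)^{-1}Y^\top. \tag{1}$$

For a window with one pair, this is the classical BFGS update.

## 3 Multisecant BFGS with positive semidefinite perturbation

### 3.1 Diagonal perturbation

As in [1], the next estimate is $\mathcal U(H_t,S_t,Y_t)+\mu_tI$ with $\mu_t\ge0$. By Lemma A.1, this matrix is positive definite whenever $H_t\succ0$ and $\operatorname{sym}(S_t^\top Y_t)\succ0$. The test below enforces the latter condition, so $\mu_t=0$ is always allowed.

### 3.2 Rejecting vectors

The rejection rule of [1] compares steps two at a time. We test the window as a whole. Fix $\tau\in(0,1]$, and accept a window at iteration $t$ if

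$$\operatorname{sym}(S^\top Y)\succeq\tau_t\operatorname{Diag}(S^\top Y),\qquad \tau_t=\tau\min\big\{1,\|g_{\max\{t-q+1,0\}}\|^{1/2}\big\}. \tag{2}$$

A single pair with $s^\top y>0$ always passes.

### 3.3 Full algorithm

**Algorithm 1.** Given $x_0$, $H_0\succ0$, $q\ge1$ and $\tau$, start with an empty window. For $t=0,1,\dots$, while $g_t\ne0$:

1. Set $p_t=-H_tg_t$. Let $\alpha_t$ be the first of $1,\frac12,\frac14,\dots$ satisfying $f(x_t+\alpha_tp_t)\le f(x_t)+\frac14\alpha_tg_t^\top p_t$. Set $x_{t+1}=x_t+\alpha_tp_t$.
2. Append $(s_t,y_t)$, and drop the oldest pair if there are more than $q$. The result is the *candidate window*.
3. *Reject* the oldest pair repeatedly until (2) holds. Call the result $(S_t,Y_t)$, and its length $q_t$.
4. Set $H_{t+1}=\mathcal U(H_t,S_t,Y_t)+\mu_tI$.

An iteration uses one new gradient and needs no problem constants. With $q=1$ and $\mu_t=0$, the algorithm is classical BFGS with backtracking.

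## 4 Superlinear convergence

**Assumptions.** Let $\mathcal L=\{x:f(x)\le f(x_0)\}$.

1. There are $M\ge m>0$ with $mI\preceq\nabla^2f\preceq MI$ on $\mathcal L$. Denote the minimizer by $x^*$.
2. For $x\in\mathcal L$, $\|\nabla^2f(x)-\nabla^2f(x^*)\|\le L\|x-x^*\|$.
3. The shifts satisfy $0\le\mu_t\le\bar\mu\|g_t\|+\nu_t$, where $\nu_t\ge0$ and $\sum_t\nu_t<\infty$.

If the algorithm stops, we set all later iterates equal to $x^*$. Sums and counts range over the iterations actually performed.

**Theorem 4.1.** *There is a constant $C$, depending only on $n,q,m,M,L,\tau,\bar\mu$ and on upper bounds for $\|x_0-x^*\|$, $\|H_0\|$, $\|B_0\|$ and $\sum_t\nu_t$, such that Algorithm 1 has the following properties.*

*(a) The iterates converge Q-superlinearly to $x^*$. All but at most $C$ steps have $\alpha_t=1$, and*

$$\sum_t\frac{\|(B_t-\nabla^2f(x^*))S_t\|_F^2}{\|S_t\|_F^2}\le C,\qquad \sum_t\frac{\|x_{t+1}-x^*\|^2}{\|x_t-x^*\|^2}\le C.$$

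*(b) If $\nu_t\equiv0$ and $q<n$, then for every $t\ge1$,*

$$\|x_t-x^*\|\le\exp\Big(-\frac{\gamma_q\,t^2}{n-q}+Ct^{3/2}\Big)\|x_0-x^*\|,\qquad \gamma_q=\ln\Big(2\cos\frac\pi{q+3}\Big).$$

*(c) If $\nu_t\equiv0$ and $q\ge n$, then $\|x_{t+2n+q+1}-x^*\|\le C\|x_t-x^*\|^{1+1/(4n)}$ for all $t$. Hence the convergence is doubly exponential.*

The conclusion in [1] is that the terms of the first sum in (a) tend to zero. Our main result is (b).

The proof is in Appendix A. Part (a) adapts the trace and log-determinant argument of Byrd and Nocedal [12], used for blocks in [11] and [1], together with the reasoning of Dennis and Moré [13].

For part (b), we count the steps whose error ratio is at least $\epsilon$. A regularized log-determinant of the matrix error has size about $(n-q)\ln(1/\epsilon)$, and each such step lowers it by about $2\gamma_q$ on average. The key statement is Lemma A.6, whose inequalities have the form of Wall's chain sequences [14].

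## 5 Worst-case results

### 5.1 Quadratic minimization

Define

$$\bar\gamma_q=\frac{q\ln\varrho_q+2\ln(\varrho_q^2-1)}{q+3},\qquad \varrho_q=2\cos\frac{\pi}{q+4}.$$

**Theorem 5.1.** *Let $1\le q<n$ and $t\ge2$. There are a quadratic $f$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$ and a point $x_0$ with $0<\|x_0-x^*\|\le1$ such that Algorithm 1, run with $H_0=I$ and zero shifts, satisfies*

$$\|x_t-x^*\|\ge\exp\Big(-\frac{\bar\gamma_q\,t^2}{n-q}-Ct\ln t\Big)\|x_0-x^*\|.$$

*Here $C$ depends only on $n$. The first $t$ iterations take unit steps and reject nothing. If $n=q+1$, then $\bar\gamma_q$ can be replaced by $\gamma_q$.*

The instance depends on $t$. The proof is in Appendix B. Since neither safeguard acts on these instances, the bound also applies to the plain sliding-window method.

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| $\gamma_q$ | .3466 | .4812 | .5493 | .5889 | .6140 | .6309 | .6430 | $\ln2$ |
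| $\bar\gamma_q$ | .3609 | .4970 | .5643 | .6027 | .6266 | .6425 | .6536 | $\ln2$ |

We have $\bar\gamma_q<1.04\,\gamma_q$ for every $q\ge2$. The table covers $q\le5$. For $q\ge6$, concavity of $q\mapsto\gamma_q$ and the bound $(\varrho_q^2-1)^2/\varrho_q^3\le9/8$ give

$$\bar\gamma_q-\gamma_q=\gamma_{q+1}-\gamma_q+\frac1{q+3}\ln\frac{(\varrho_q^2-1)^2}{\varrho_q^3}\le\gamma_7-\gamma_6+\frac19\ln\frac98<0.0252<0.04\,\gamma_6.$$

### 5.2 Discussion

Fix $m\le\frac12$, $M\ge\frac32$ and $L$. Let $\mathcal E_q(t)$ be the supremum of the relative error at iteration $t$ over all problems satisfying the assumptions, with $H_0=I$, zero shifts and $\|x_0-x^*\|\le1$. The two theorems give the following.

**Corollary 5.2.** *For $1\le q<n$,*

$$\frac{\gamma_q}{n-q}\le\liminf_{t\to\infty}\frac{-\ln\mathcal E_q(t)}{t^2}\le\limsup_{t\to\infty}\frac{-\ln\mathcal E_q(t)}{t^2}\le\frac{\bar\gamma_q}{n-q}.$$

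*For $n=q+1$, the limit exists and equals $\gamma_q$.*

Since $\varrho_1$ is the golden ratio, $\bar\gamma_1=\frac34\gamma_2$. Thus every window with $2\le q<n$ improves the worst-case exponent of classical BFGS by a factor of at least $\frac43\cdot\frac{n-1}{n-q}$. The table also shows that each added secant gives a strict gain up to $q=7$, in every dimension $n>q$.

For $q\ge3$ we have $\gamma_q>\frac12$, so the exponent also exceeds the one proved in [9] with Hessian access. The gain is limited, however: when $q\ll n$, no window improves the BFGS exponent by much more than a factor of two.

## 6 Conclusion

Safeguarded multisecant BFGS converges globally, and its worst-case error is $\exp(-\Theta(t^2/(n-q)))$ for $q<n$. The exact constant for $n>q+1$ remains open within the interval of Corollary 5.2. We have not tracked the size of $C$, so the theorem does not say how early the leading term dominates. The limited-memory method of [1] is outside this analysis.

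## Appendix A. Proofs for Theorem 4.1

### A.1 Linear algebra facts

**Lemma A.1 (Symmetrized update).** *Let $H=B^{-1}\succ0$, $A=S^\top Y$ and $\bar A=\operatorname{sym}A\succ0$. Then $\hat H=\mathcal U(H,S,Y)$ is positive definite. It is unchanged when $S$ and $Y$ are multiplied on the right by the same invertible matrix. Its inverse $\hat B$ satisfies*

$$\hat B=B-BS(S^\top BS)^{-1}S^\top B+Y\bar A^{-1}Y^\top,\qquad \frac{\det\hat B}{\det B}=\frac{\det(A\bar A^{-1}A^\top)}{\det(S^\top BS)}.$$

*Proof.* The invariance is immediate from (1). Since $\operatorname{sym}(A^{-1})=A^{-\top}\bar AA^{-1}$, we have $\hat H\succeq0$.

Put $B'=B-BS(S^\top BS)^{-1}S^\top B$. From $S^\top B'=0$, $VS=0$ and $V^\top Y=0$ we get $\hat HB'=V$ and $\hat HY\bar A^{-1}Y^\top=I-V$. Adding these proves the inverse formula, and hence definiteness.

For the determinant, use invariance to make $S$ orthonormal, and extend it to an orthonormal basis. In that basis $B'=\operatorname{diag}(0,\Sigma)$, where $\Sigma$ is the Schur complement of $S^\top BS$ in $B$. The leading block of $\hat B$ is $A\bar A^{-1}A^\top$, and its Schur complement is again $\Sigma$. ∎

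**Lemma A.2 (Compression).** *Let $G$ be real symmetric, let $u,v$ be real unit vectors, and set $Q=I-uu^\top$. With $\mathrm i^2=-1$, define*

$$R=(I+\mathrm iG)^{-1},\qquad R'=(I+\mathrm iQGQ)^{-1},\qquad \phi=|u^\top Ru|.$$

*Then $\phi=|\det R/\det R'|\in(0,1]$, and*

$$\phi\le1-\langle u,v\rangle^2+2\|Rv\|,\qquad \|R'Qv\|\le2\|Rv\|/\phi.$$

*Proof.* We have $R^\top=R$ and $\|R\|\le1$. In an orthonormal basis starting with $u$, Cramer's rule gives the determinant identity, and block inversion gives

$$R'Q=R-\frac{Ruu^\top R}{u^\top Ru}.$$

This implies the last inequality. For the other, write $u=av+z$ with $a=\langle u,v\rangle$. Then $u^\top Ru=z^\top Rz+a(u+z)^\top Rv$ and $\|z\|^2=1-a^2$. ∎

### A.2 A small lemma

**Lemma A.3 (Weights).** *Let $\theta=\pi/(q+3)$. For $0\le j\le q$, let $w_j>0$ be proportional to $\sin((j+1)\theta)\sin((j+2)\theta)$, with $\sum_jw_j=1$. If $a_j,b_j>0$ and $a_j+b_j\le s$ for $0\le j<q$, where $s\ge1$, then*

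$$\sum_{j=0}^{q-1}(w_j\ln a_j+w_{j+1}\ln b_j)\le-2\gamma_q+2\ln s.$$

*Proof.* The $j$th term is largest at $(a_j,b_j)=s(w_j,w_{j+1})/(w_j+w_{j+1})$. The sine formula extends to $w_{-1}=w_{q+1}=0$. Hence the sum is at most

$$2\ln s+\sum_{j=0}^qw_j\ln\frac{w_j^2}{(w_{j-1}+w_j)(w_j+w_{j+1})}.$$

Before normalization, $w_j+w_{j+1}=2\cos\theta\,\sin^2((j+2)\theta)$. So every fraction equals $(2\cos\theta)^{-2}$. ∎

### A.3 Linear and superlinear convergence proofs

#### A.3.1 Setup and scaling

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the data listed in Theorem 4.1.

Let $F=\nabla^2f(x^*)$. Replace $x$ by $F^{1/2}(x-x^*)$ and $H_t$ by $F^{1/2}H_tF^{1/2}$, keeping the numbers $\tau_t$ and $\mu_t$. The algorithm keeps its form, except that the shift becomes $\mu_tF$. It suffices to prove the theorem in these coordinates.

We may now assume $x^*=0$ and $f(0)=0$. With $\kappa=M/m$, on $\mathcal L$ we have

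$$\kappa^{-1}I\preceq\nabla^2f(x)\preceq\kappa I,\qquad \nabla^2f(x)=I+O(\|x\|).$$

Set

$$e_t=\|x_t\|,\qquad r_t=e_{t+1}/e_t,\qquad v_t=s_t/\|s_t\|,\qquad E_t=H_t-I.$$

Let $W_t$ be the range of $S_t$, and let $P_t$ be the orthogonal projector onto $W_t^\perp$.

By Lemma A.1 the algorithm is well defined and $f(x_t)$ decreases. Therefore

$$e_j\le\kappa e_i\quad(j\ge i),\qquad \tau_t^2\asymp e_{\max\{t-q+1,0\}}. \tag{3}$$

Since $f=f(x_0)$ on $\partial\mathcal L$, the upper Hessian bound shows that $\mathcal L$ contains the ball $\|x\|\le e_t/\kappa$. It also contains $x_t+\alpha p_t$ for $0\le\alpha\le|g_t^\top p_t|/(\kappa\|p_t\|^2)$, and these $\alpha$ pass the line search test.

#### A.3.2 Conditioning of the window

The *Gram matrix* of a window means the Gram matrix of its unit vectors $v_i$.

**Lemma A.4.** *At every iteration $t$:*

*(i) The Gram matrix of the accepted window is $\succeq c\tau_tI$.*

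*(ii) If a rejection occurs, the Gram matrix of the candidate window has an eigenvalue at most $C\tau_t$.*

*(iii) $\mathcal U(H_t,S_t,Y_t)=\mathcal U(H_t,U_t,Z_t)$, where $U_t$ is an orthonormal basis of $W_t$, $Z_t=U_t+O(\tau_t)$, and $\operatorname{sym}(U_t^\top Z_t)\succeq cI$.*

*Proof.* For either window, divide each pair by $\|s_i\|$ to obtain $\hat S,\hat Y$. By (3), $\hat Y=\hat S+O(\tau_t^2)$. The diagonal entries of $\hat S^\top\hat Y$ lie in $[\kappa^{-1},\kappa]$. Failure of (2) therefore implies (ii).

For the accepted window and a unit vector $z$, (2) gives

$$\tau_t/\kappa\le\|\hat Sz\|^2+C\tau_t^2\|\hat Sz\|.$$

One of the two terms is at least $\tau_t/(2\kappa)$. Since $\tau_t\le1$, either case implies (i).

Put $\Gamma=(\hat S^\top\hat S)^{-1/2}$, $U_t=\hat S\Gamma$ and $Z_t=\hat Y\Gamma$. By (i), $Z_t-U_t=O(\tau_t^{3/2})$. The least eigenvalue of $\operatorname{sym}(U_t^\top Z_t)$ is thus at least $1-C\tau_t$. By (2) it is also at least $\tau_t/(\kappa q)$. The larger of these two bounds is at least $c$. Lemma A.1 completes the proof. ∎

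#### A.3.3 Linear convergence and part (a)

**Lemma A.5.** *We have $e_t\le Ce^{-ct}e_0$ and $\|H_t\|+\|B_t\|\le C$. Theorem 4.1(a) holds, and*

$$r_t\le C\big(e_t+\|(B_t-I)v_t\|\big). \tag{4}$$

*If $\nu_t\equiv0$, then also*

$$E_{t+1}=P_tE_tP_t+O(\tau_t). \tag{5}$$

*Proof.* For $X\succ0$ of any order, let $\psi(X)=\operatorname{tr}(X-I)-\ln\det X\ge0$. Put $K=U_t^\top B_tU_t$, $J=P_tB_tU_t$, and

$$D_t=\psi(K)+\operatorname{tr}(JK^{-1}J^\top)\ge0.$$

Apply Lemma A.1 to $(U_t,Z_t)$, with $A=U_t^\top Z_t$. Since $U_t^\top B_t^2U_t=K^2+J^\top J$,

$$\psi(\hat B)-\psi(B_t)=-D_t+\Big[\operatorname{tr}(\bar A^{-1}Z_t^\top Z_t)-\ln\det(A\bar A^{-1}A^\top)-q_t\Big].$$

The bracket vanishes at $Z_t=U_t$. By Lemma A.4(iii), its derivative is bounded on the segment from $U_t$ to $Z_t$. So the bracket is $O(\tau_t)$.

For $B(\mu)=(\hat H+\mu F)^{-1}$ we have

$$\frac{d}{d\mu}\psi(B(\mu))=\operatorname{tr}\big(F(B(\mu)-B(\mu)^2)\big)\le\tfrac14\operatorname{tr}F.$$

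Consequently

$$\psi(B_{t+1})\le\psi(B_t)-D_t+C(\tau_t+\mu_t). \tag{6}$$

Whenever $D_t$ is bounded by a constant, the eigenvalues of $K$ lie in a fixed compact subset of $(0,\infty)$. In that case

$$K\succeq cI,\qquad \|(B_t-I)U_t\|_F^2=\|K-I\|_F^2+\|J\|_F^2\le CD_t. \tag{7}$$

Summing (6) gives $\sum_{i<t}D_i\le C_1t$. So at least half of the indices $i<t$ have $D_i\le2C_1$. For these indices, (7) and $p_i\in W_i$ yield

$$-g_i^\top p_i\ge c\|p_i\|^2,\qquad \|g_i\|\le C\|p_i\|.$$

Hence $\alpha_i\ge c$, and $f(x_i)-f(x_{i+1})\ge c\|g_i\|^2\ge c'f(x_i)$. This proves linear convergence.

It follows that $\sum_t(\tau_t+\mu_t)\le C$. Now (6) bounds both $\psi(B_t)$ and $\sum_tD_t$. Thus $B_t$ and $H_t$ are bounded, and (7) bounds the first sum in (a).

Let $\omega_t=e_t+\|(B_t-I)v_t\|$, so that $\sum_t\omega_t^2\le C$. We have

$$x_t+p_t=x_t-g_t-(B_t-I)p_t=O(\omega_te_t).$$

If $\omega_t$ is below a small constant, this point lies in $\mathcal L$ and

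$$f(x_t+p_t)-f(x_t)-\tfrac14g_t^\top p_t=\big(-\tfrac14+O(\omega_t)\big)e_t^2<0.$$

Then $\alpha_t=1$ and $r_t\le C\omega_t$. There are at most $C$ other indices, and for them $r_t\le\kappa\le C\omega_t$. This proves (4) and (a).

Finally, $\mathcal U(H_t,U_t,U_t)=I+P_tE_tP_t$. If $\nu_t\equiv0$, then $\mu_t=O(\tau_t)$, so Lemma A.4(iii) gives (5). ∎

#### A.3.4 Main contraction lemma

From here on, assume $\nu_t\equiv0$. In this subsection $q<n$.

For $0\le j\le q$, let $W_{t,j}$ be the span of the newest $\min\{j,q_t\}$ columns of $S_t$. Define

$$d_{t,j}=\operatorname{dist}(v_t,W_{t-1,j})^2,\qquad\text{so that}\qquad 1=d_{t,0}\ge d_{t,1}\ge\dots\ge d_{t,q}.$$

Let $u_t$ be the normalized component of $v_t$ orthogonal to the older columns of $S_t$, and put $Q_t=I-u_tu_t^\top$. Those older columns lie in $W_{t-1}$.

Fix $0<\epsilon\le\eta\le\eta_0$, where $\eta_0$ is a sufficiently small constant, and put $\zeta=\eta^{1/4}$. Let $t_0=t_0(\epsilon)$ be the least integer $\ge q$ with $\sum_{t\ge t_0-1}\tau_t\le\epsilon^2$. Define

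$$G_{t_0-1}=E_{t_0-1},\qquad G_{t+1}=P_tG_tP_t.$$

For $t\ge t_0$, (5) and the definitions give

$$G_t=E_t+O(\epsilon^2),\qquad G_tW_{t-1}=0,\qquad G_{t+1}=Q_tG_tQ_t.$$

Set

$$R_t=\Big(I+\frac{\mathrm iG_t}{\epsilon\eta}\Big)^{-1},\qquad \Psi_t=-\ln|\det R_t|,\qquad \phi_t=|u_t^\top R_tu_t|.$$

By Lemma A.2 and the boundedness of $G_t$,

$$\Psi_{t+1}-\Psi_t=\ln\phi_t\le0,\qquad 0\le\Psi_t\le\operatorname{rank}(G_t)\Big(\ln\frac1{\epsilon\eta}+C\Big). \tag{8}$$

Call an index $t\ge t_0$ *regular* if

$$\alpha_t=1,\qquad r_t\ge\epsilon,\qquad r_{t+1}<\eta,\qquad r_{t-q+1}<\eta.$$

Call it *active* if it is regular and $\phi_t\ge2\zeta$.

**Lemma A.6 (One step).** *Let $t$ be active. Then $d_{t+1,q}\ge\zeta$. For $0\le j<q$, the numbers $\chi_{t,j}=d_{t+1,q}/d_{t+1,j}\in(0,1]$ satisfy:*

*(i) $\phi_t\le\chi_{t,j}+C\zeta$;*

*(ii) $\phi_{t+1}\le1-\chi_{t,j}+C\zeta$;*

*(iii) $\phi_t\le\chi_{t,j}(1-\chi_{t-1,j-1})+C\zeta$, if $j\ge1$ and $t-1$ is also active.*

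*Proof.* The unit step gives $x_{t+1}=-G_tx_t+O(\epsilon^2e_t)$. Since $r_t\ge\epsilon$ and $r_{t+1}<\eta$,

$$v_{t+1}=G_tx_t/e_{t+1}+O(\eta).$$

Using $\|R_tG_t\|\le\epsilon\eta$ and $G_tW_{t-1}=0$, we obtain

$$\|R_tv_{t+1}\|\le C\eta,\qquad \|(I-P_{t-1})v_{t+1}\|\le C\eta. \tag{9}$$

*(i)* By (9), $d_{t+1,q}=1-\langle u_t,v_{t+1}\rangle^2+O(\eta^2)$. Lemma A.2 then gives $\phi_t\le d_{t+1,q}+C\eta$. This proves both $d_{t+1,q}\ge\zeta$ and (i).

*(ii)* We first show that nothing is rejected at iteration $t+1$. Write the normalized candidate window as $[X,v_{t+1}]$, and let $z=Xa+bv_{t+1}$. Since $d_{t+1,q}\ge\zeta$, we have $|b|\le\|z\|/\sqrt\zeta$, and so $\|Xa\|\le2\|z\|/\sqrt\zeta$. By Lemma A.4(i), the candidate Gram matrix is therefore $\succeq c\zeta\tau_tI$.

On the other hand, (3) gives $\tau_{t+1}\le Cr_{t-q+1}^{1/2}\tau_t\le C\zeta^2\tau_t$. So Lemma A.4(ii) excludes a rejection. In particular,

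$$W_{t+1,j}=W_{t,j-1}+\mathbb Rv_{t+1}\qquad(1\le j\le q). \tag{10}$$

Now let $w=P_tv_{t+1}/\sqrt{d_{t+1,q}}$, a unit vector. By (9), $P_tv_{t+1}=Q_tv_{t+1}+O(\eta)$. Lemma A.2 and $\phi_t\ge2\zeta$ give

$$\|R_{t+1}w\|\le C\eta\zeta^{-3/2}\le C\zeta.$$

As nothing is rejected, $u_{t+1}$ is the normalized component of $v_{t+1}$ orthogonal to $W_{t,q-1}$. Hence $\langle u_{t+1},w\rangle^2=\chi_{t,q-1}$. A second use of Lemma A.2 gives (ii) for $j=q-1$. The other cases follow from $\chi_{t,j}\le\chi_{t,q-1}$.

*(iii)* Put $k=\langle v_t,v_{t+1}\rangle^2$. From (9), from (10) applied at $t-1$, and from $d_{t,q}\ge\zeta$,

$$k\le d_{t,q}+C\eta,\qquad d_{t+1,i}=1-\frac{k}{d_{t,i-1}}+O(\eta/\zeta)\quad(1\le i\le q).$$

Write $a=d_{t,j-1}$, $b=d_{t,q-1}$ and $d=d_{t,q}$, so that $a\ge b\ge d\ge\zeta$. Then

$$\Big(1-\frac kb\Big)\Big(1-\frac da\Big)-\Big(1-\frac ka\Big)\Big(1-\frac db\Big)=(d-k)\Big(\frac1b-\frac1a\Big)\ge-\frac{C\eta}\zeta.$$

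Therefore $d_{t+1,j}(1-d/b)\le d_{t+1,q}(1-d/a)+C\eta/\zeta$. Dividing by $d_{t+1,j}\ge\zeta$ gives

$$1-d/b\le\chi_{t,j}(1-\chi_{t-1,j-1})+C\zeta^2.$$

Part (ii) at $t-1$ says that $\phi_t\le1-d/b+C\zeta$, which finishes the proof. ∎

**Lemma A.7 (Counting slow steps).** *Let $\mathcal N(\epsilon)=\#\{t:r_t\ge\epsilon\}$ and $\ell=\ln(1/\epsilon)$. Then*

$$\mathcal N(\epsilon)\le t_0(\epsilon)+2\mathcal N(\eta)+C+\frac{C\ell}{\ln(1/\eta)}+\frac{(n-q)\big(\ell+\ln(1/\eta)+C\big)}{2\gamma_q-C\eta^{1/8}}. \tag{11}$$

*Proof.* The first three terms bound the number of indices with $r_t\ge\epsilon$ that are not regular. It remains to count the regular indices. Let $t_1$ be the first $t\ge t_0$ with $q_{t-1}=q$, and set $t_1=\infty$ if there is none.

*Before the window is full.* Let $t\le t_1-2$ be regular. Then $q_t<q$, so $d_{t+1,q}=d_{t+1,q-1}$. Either $\phi_t<2\zeta$, or Lemma A.6(ii) gives $\phi_{t+1}\le C\zeta$. In both cases $\phi_t\phi_{t+1}\le C\zeta$. By (8), the number of such indices is at most

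$$\frac{2\Psi_{t_0}}{\ln(1/(C\zeta))}\le\frac{C\ell}{\ln(1/\eta)}.$$

The index $t_1-1$ adds at most one.

*From $t_1$ on.* Let $\xi=(C\zeta)^{1/2}<1$, with $C$ from Lemma A.6. For $0\le j<q$ define

$$(a_{t,j},b_{t,j})=\begin{cases}\big(\min\{1,\chi_{t,j}+\xi\},\ \min\{1,1-\chi_{t,j}+\xi\}\big)&t\text{ active},\\ (\xi,1)&t\text{ regular but not active},\\ (1,1)&\text{otherwise}.\end{cases}$$

Also set $a_{t,q}=b_{t,-1}=1$. All these numbers lie in $[\xi,1]$. We claim that

$$\phi_t\le a_{t,j}\,b_{t-1,j-1}\qquad(t\ge t_0,\ 0\le j\le q). \tag{12}$$

If $t$ is regular but not active, then $\phi_t<2\zeta\le\xi^2$, as we may take $C\ge2$. Otherwise there are four cases:

- If both factors equal one, use $\phi_t\le1$.
- If only the first is below one, use Lemma A.6(i).
- If only the second is below one, use Lemma A.6(ii) at $t-1$.
- If both are below one, use Lemma A.6(iii).

Take logarithms in (12), average over $j$ with the weights of Lemma A.3, and sum over $t\ge t_1$. All terms are nonpositive, so we may keep only those belonging to regular indices:

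$$-\Psi_{t_1}\le\sum_{\substack{t\ge t_1\\ t\text{ regular}}}\ \sum_{j=0}^{q-1}\big(w_j\ln a_{t,j}+w_{j+1}\ln b_{t,j}\big).$$

For regular $t$ we have $a_{t,j}+b_{t,j}\le1+2\xi$. By Lemma A.3, each inner sum is at most $-2\gamma_q+4\xi$. Finally, $\operatorname{rank}G_{t_1}\le n-q$, so (8) gives the last term of (11). ∎

#### A.3.5 Superlinear convergence

*Proof of Theorem 4.1(b).* We first record how a count gives a rate. Suppose that $\mathcal N(e^{-\ell})\le a\ell+C\sqrt\ell$ for all $\ell\ge\ell_0$, where $a$ and $\ell_0$ are constants.

Let $e^{-\ell_j}$ be the $j$th largest of $r_0,\dots,r_{t-1}$, which we may assume are positive. Applying the count at $\max\{\ell_j,\ell_0\}$ and using $\ell_j\ge-\ln\kappa$ gives $\ell_j\ge j/a-C\sqrt j$. Summing over $j$,

$$e_t/e_0\le\exp\big(-t^2/(2a)+Ct^{3/2}\big). \tag{13}$$

Now apply (11) twice. First take $\eta=\eta_0$. Lemma A.5 gives $t_0\le C\ell$ and $\mathcal N(\eta_0)\le C$. Thus $\mathcal N(e^{-\ell})\le C\ell$ for large $\ell$. By (13), $e_t\le Ce^{-ct^2}$, and (3) improves the bound on $t_0$ to $C\sqrt\ell$.

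Next take $\eta=e^{-\sqrt\ell}$. The first application gives $\mathcal N(\eta)\le C\sqrt\ell$. So (11) becomes

$$\mathcal N(e^{-\ell})\le\frac{n-q}{2\gamma_q}\,\ell+C\sqrt\ell,$$

and (13) proves (b). ∎

*Proof of Theorem 4.1(c).* Let $t\ge n+q$, put $e=e_{t-n-q}$, and assume $e_{t+n+1}>0$. We claim that some $i\in[t-n+2,t+n]$ satisfies

$$\|P_{i-1}v_i\|\le Ce^{1/(4n)}.$$

If nothing is rejected at iterations $t+1,\dots,t+n-1$, then $W_{t+n-1}=\mathbb R^n$, and $i=t+n$ works.

Otherwise, let a rejection occur at one of these iterations $j$, with candidate vectors $v_a,\dots,v_j$. Accepted windows have full column rank, so $j-a\le n$. By Lemma A.4(ii), the Gram determinant satisfies

$$\prod_{i=a+1}^j\operatorname{dist}\big(v_i,\operatorname{span}\{v_a,\dots,v_{i-1}\}\big)^2\le C\tau_j\le Ce^{1/2}.$$

Each span lies in $W_{i-1}$, so the smallest factor proves the claim.

By (5), $\|E_iv_i\|\le Ce^{1/(4n)}$. Since $B_i-I=-B_iE_i$, (4) gives $r_i\le Ce^{1/(4n)}$. Then (3) yields $e_{t+n+1}\le Ce^{1+1/(4n)}$. ∎

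## Appendix B. Proofs for Theorem 5.1

### B.1 Setup

We keep the notation $v_t,W_t,W_{t,j},P_t,u_t,Q_t,d_{t,j}$. Constants now depend only on $n$.

Take $f(x)=\frac12\|x\|^2$ and an initial matrix $I+E$ with $\|E\|\le\frac12$. Consider the iteration with unit steps, zero shifts and no rejection. As long as the windows have full column rank,

$$x_{t+1}=-E_tx_t,\qquad E_{t+1}=P_tE_tP_t=Q_tE_tQ_t.$$

In particular, $\|x_t\|$ decreases and $\|s_t\|\asymp\|x_t\|$.

It suffices to construct a slow run of this iteration, for three reasons.

- Unit steps pass the line search, because $2(E_t^2-I)\preceq-(I+E_t)$.
- The substitution $x=(I+E)^{1/2}x'$ makes the initial matrix $I$ and the Hessian $I+E$.
- Shrinking the initial point leaves all Gram matrices unchanged and sends $\tau_t$ to zero. So (2) holds on any prescribed finite horizon once that point is small enough.

**Lemma B.1 (Next step).** *Let $z=Q_tE_tu_t$ and $h_t=z^\top B_{t+1}z$. Then*

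$$s_{t+1}=-\langle s_t,u_t\rangle\,(u_t^\top B_tu_t)\,(E_tu_t-h_tu_t). \tag{14}$$

*Proof.* Write $u=u_t$ and $a=u^\top E_tu-h_t$. Block multiplication along $u$ and $u^\perp$ gives $H_t(u-B_{t+1}z)=(1+a)u$. Hence

$$B_tu=b(u-B_{t+1}z),\qquad b=\frac1{1+a}=u^\top B_tu.$$

Since $s_t-\langle s_t,u\rangle u\in\ker E_t$,

$$x_{t+1}=(I-B_t)s_t=\langle s_t,u\rangle\,b\,(au+B_{t+1}z).$$

Multiplying by $-H_{t+1}$ gives (14). ∎

We number the iterations from $-q$, so that $W_{-1}$ is the first full window. Below, $\delta>0$ is small.

**Lemma B.2 (Filling the window).** *Let $v_{-q},\dots,v_0$ be independent unit vectors with a tridiagonal Gram matrix. Let $E_0$ be symmetric, vanish on $v_{-q},\dots,v_{-1}$, and satisfy $\|E_0\|\le\delta$. Then some run with $\|E_{-q}\|\le C\delta$ has these step directions up to sign, reaches $E_0$, and satisfies $\|s_0\|\ge c\delta^q\|s_{-q}\|$.*

*Proof.* Let $u_t$ be the Gram–Schmidt vectors of the $v_t$. For $t=-1,\dots,-q$, tridiagonality gives $v_{t+1}=au_t+w$ with $w\perp v_{-q},\dots,v_t$. Define

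$$E_t=E_{t+1}+\delta(u_tw^\top+wu_t^\top)+(\delta a+\delta^2w^\top B_{t+1}w)\,u_tu_t^\top.$$

This matrix vanishes on $v_{-q},\dots,v_{t-1}$. It satisfies $Q_tE_tQ_t=E_{t+1}$ and $E_tu_t-h_tu_t=\delta v_{t+1}$. Start from $x_{-q}=-B_{-q}v_{-q}$ and apply (14). ∎

### B.2 Dynamics of the window

Let $\mathcal S=\{\mathbf a\in\mathbb R^q:1>a_1>\dots>a_q>0\}$, with the convention $a_0=1$. Define

$$\varphi(\mathbf a)=1-a_q/a_{q-1},\qquad \mathbf d_t=(d_{t,1},\dots,d_{t,q}).$$

**Lemma B.3.** *Suppose $0\preceq E_0\preceq\delta I$, $\ker E_0=W_{-1}$ and $\mathbf d_0\in\mathcal S$. Then for all $t\ge0$ the window has full rank, $\ker E_t=W_{t-1}$, and $\mathbf d_t\in\mathcal S$. Moreover,*

$$d_{t+1,j}=1-\langle v_t,v_{t+1}\rangle^2/d_{t,j-1}\qquad(1\le j\le q), \tag{15}$$

$$P_{t-1}u_t=\frac{P_{t-1}v_t}{\sqrt{d_{t,q-1}}},\qquad \|Q_tz\|^2\ge\varphi(\mathbf d_t)\|z\|^2\quad(z\perp W_{t-1}), \tag{16}$$

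$$v_{t+1}=\pm\frac{E_tu_t}{\|E_tu_t\|}+O(\delta),\qquad P_tv_{t+1}\parallel Q_tE_tu_t,\qquad \frac{\|s_{t+1}\|}{\|s_t\|}\ge c\sqrt{d_{t,q}}\,\|E_tu_t\|. \tag{17}$$

*Proof.* We use induction on $t$. The identity in (16) follows from the definition of $u_t$. It gives $\|P_{t-1}u_t\|^2=1-\varphi(\mathbf d_t)\in(0,1)$, and hence the inequality in (16). Thus $E_tu_t\ne0$, and $Q_t$ is injective on the range of $E_t$. As $E_t\succeq0$, it follows that $\ker E_{t+1}=W_t$.

Next, $0\le h_t\le\|E_tu_t\|^2\le\delta\,u_t^\top E_tu_t$. With (14), this gives (17) and $\langle u_t,v_{t+1}\rangle\ne0$.

Equation (14) also shows that $v_{t+1}\perp W_{t-1,q-1}$. This gives (15) and $\langle v_t,v_{t+1}\rangle\ne0$. Finally, $Q_tE_tu_t\ne0$ gives $d_{t+1,q}>0$. So $\mathbf d_{t+1}\in\mathcal S$. ∎

When $\langle v_t,v_{t+1}\rangle^2=d_{t,q}$, recurrence (15) becomes the smooth map

$$\Phi:\mathcal S\to\mathcal S,\qquad \Phi(\mathbf a)_j=1-a_q/a_{j-1}.$$

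Its periodicity, proved next, is a form of the periodicity of Coxeter's frieze patterns [15].

For $\theta\in\{\pi/(q+3),\pi/(q+4)\}$, set

$$\beta=\frac1{2\cos\theta},\qquad a_j^*=\beta\,\frac{\sin((j+2)\theta)}{\sin((j+1)\theta)}.$$

Then $a_0^*=1$, $a_j^*=1-\beta^2/a_{j-1}^*$, and $\mathbf a^*=(a_1^*,\dots,a_q^*)\in\mathcal S$.

**Lemma B.4 (Periodic orbits).** *The map $\Phi^{q+3}$ is the identity.*

*(i) If $\theta=\pi/(q+3)$, then $\Phi(\mathbf a^*)=\mathbf a^*$ and $\varphi(\mathbf a^*)=e^{-2\gamma_q}$.*

*(ii) If $\theta=\pi/(q+4)$, then $(1-\beta^2)a_q^*=\beta^2$ and $\prod_{i=0}^{q+2}\varphi(\Phi^i(\mathbf a^*))=e^{-2(q+3)\bar\gamma_q}$.*

*Proof.* Associate with $\mathbf a$ the tuple $(0,\infty,1,a_1,\dots,a_q)$. The Möbius map $z\mapsto1-a_q/z$ sends its cyclic shift $(a_q,0,\infty,1,\dots,a_{q-1})$ to the tuple of $\Phi(\mathbf a)$. After $q+3$ shifts, the composed Möbius map fixes $0,\infty,1$, so it is the identity.

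Part (i) follows from $a_q^*=\beta^2$. In (ii), the first identity follows from $a_{q+1}^*=\beta^2$.

For the product, note that $\varphi(\mathbf a)$ is the cross-ratio

$$\frac{(z_1-z_2)(z_3-z_4)}{(z_1-z_3)(z_2-z_4)}\quad\text{at}\quad(z_1,z_2,z_3,z_4)=(a_{q-1},a_q,0,\infty).$$

Over one period, each cyclically consecutive quadruple of the tuple occurs once.

The number $a_j^*$ is an affine function of $\cot((j+1)\theta)$, and $a_{q+2}^*=0$. So the tuple of $\mathbf a^*$ is cyclically Möbius equivalent to the cotangents of $0,\theta,\dots,(q+1)\theta,(q+3)\theta$. Modulo $\pi$, these angles have $q+2$ gaps $\theta_i$ equal to $\theta$ and one equal to $2\theta$. The product of the cross-ratios is therefore

$$\prod_i\frac{\sin^2\theta_i}{\sin^2(\theta_i+\theta_{i+1})}=\Big(\frac{\sin^{q+2}\theta\,\sin2\theta}{\sin^{q+1}2\theta\,\sin^23\theta}\Big)^2=\big(\varrho_q^q(\varrho_q^2-1)^2\big)^{-2}.\qquad∎$$

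### B.3 The slow instance

The matrix error will have $k=n-q$ rank-one components, which we call *modes*. The run reduces them one at a time, spending $T$ steps on each while the window follows the orbit of $\mathbf a^*$.

If $k=1$, take $\theta=\pi/(q+3)$ and $\gamma=\gamma_q$. Otherwise take $\theta=\pi/(q+4)$ and $\gamma=\bar\gamma_q$. (The second choice is also valid for $k=1$.) Let $T$ be a large multiple of $q+3$, and set $\delta=T^{-3}$.

Choose $v_{-q},\dots,v_0$ with a tridiagonal Gram matrix whose off-diagonal entries equal $\beta$. Its pivots are $a_0^*,\dots,a_q^*>0$, so such vectors exist and $\mathbf d_0=\mathbf a^*$.

Let $o_1,\dots,o_k$ be an orthonormal basis of $W_{-1}^\perp$. The direction of $P_{-1}v_0$ is free. We take it along $o_1+\sum_{j\ge2}\sigma_jo_j$, where $\sigma\in[0,1]^{k-1}$ is chosen below. Define

$$z_{j,0}=\delta^{k+1-j}o_j,\qquad z_{j,t+1}=Q_tz_{j,t},\qquad E_0=\sum_jz_{j,0}z_{j,0}^\top.$$

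Lemmas B.2 and B.3 apply for every $\sigma$, and

$$E_tu_t=\sum_j\langle z_{j,t},u_t\rangle z_{j,t}. \tag{18}$$

Write

$$\lambda_{j,t}=\|z_{j,t}\|^2,\qquad \hat z_{j,t}=\frac{z_{j,t}}{\|z_{j,t}\|},\qquad \epsilon_{j,t}=|\langle\hat z_{j,t},u_t\rangle|,\qquad \pi_{j,t}=\frac{\epsilon_{j,t}\lambda_{j,t}}{\|E_tu_t\|}.$$

The *share* $\pi_{j,t}$ is the relative size of term $j$ in (18). Note that

$$\lambda_{j,t+1}=(1-\epsilon_{j,t}^2)\lambda_{j,t}. \tag{19}$$

**Choice of $\sigma$.** Put $t_j=(j-1)(T+2)$. For $j\ge2$ and $0\le t\le t_j-2$, define

$$\bar\pi_{j,t}=\beta\delta^{t_j-2-t},\qquad F_j(\sigma)=\max_{0\le t\le t_j-2}\frac{\pi_{j,t}}{\bar\pi_{j,t}}-1.$$

Each $F_j$ is continuous. If $\sigma_j=0$, then (14) shows inductively that all steps are orthogonal to $o_j$, so $F_j=-1$. If $\sigma_j=1$, then $\pi_{j,0}\ge\delta^{2k}>\delta^T\ge\bar\pi_{j,0}$, so $F_j>0$.

The Poincaré–Miranda theorem [16] says that a continuous map $[0,1]^{k-1}\to\mathbb R^{k-1}$ with these signs on opposite faces has a zero. Fix such a zero $\sigma$. Then for each $j\ge2$,

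$$\pi_{j,t}\le\bar\pi_{j,t}\quad(0\le t\le t_j-2),\qquad\text{with equality for some }t. \tag{20}$$

Call two vectors *aligned* if the angle between their lines is $O(\delta)$. Fix a compact neighborhood $\mathcal K\subset\mathcal S$ of the orbit of $\mathbf a^*$.

**Lemma B.5.** *Let $T$ be large. For $1\le j\le k$ and $t=t_j+i$ with $0\le i\le T$,*

$$\mathbf d_t=\Phi^i(\mathbf a^*)+O(T\delta),\qquad \lambda_{j,t}\asymp\lambda_{j,0}e^{-2\gamma i},\qquad P_{t-1}v_t\text{ is aligned with }z_{j,t}. \tag{21}$$

*At these times, and at $t=t_j-1$ for $j\ge2$, we also have $\mathbf d_t\in\mathcal K$ and $\|E_tu_t\|\ge c\lambda_{j,t}$, and all shares are $O(1)$.*

*Proof.* We use induction on $j$. Constants may grow with $j$, but they do not depend on $i$ or $T$.

*Start.* At $t=0$, (20) gives $\pi_{j,0}\le\delta$ for $j\ge2$. Since $\lambda_{j,0}\ge\lambda_{1,0}$, this forces $\sigma_j=O(\delta)$. So (21) holds for $j=1$, $i=0$.

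*Within a phase.* Assume (21) at $t_j$. Suppose that the following weaker conditions hold from $t_j$ through $t=t_j+i$:

- $\mathbf d_t\in\mathcal K$;
- the angle in (21) is at most $\pi/4$;
- $\lambda_{l,t}\le\delta\lambda_{j,t}$ for all $l<j$.

By (16), $\epsilon_{j,t}\ge c$. So the terms $l<j$ of (18) are $O(\delta)$ times term $j$. By (20), the later terms have shares at most one. Hence $\|E_tu_t\|\ge c\lambda_{j,t}$, and all shares are $O(1)$.

If $i<T$, the later shares are at most $\delta$. Then $E_tu_t$ is aligned with $z_{j,t}$. By (16) and (17), $v_{t+1}$ is aligned with $z_{j,t}$, and $P_tv_{t+1}$ is aligned with $z_{j,t+1}$. These alignment constants depend only on $\mathcal K$ and $n$, so they do not accumulate.

It follows that $\langle v_t,v_{t+1}\rangle^2=d_{t,q}+O(\delta)$. Equations (15), (16) and (19) now give

$$\mathbf d_{t+1}=\Phi(\mathbf d_t)+O(\delta),\qquad \lambda_{j,t+1}/\lambda_{j,t}=\varphi(\mathbf d_t)+O(\delta).$$

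Because $\Phi^{q+3}$ is the identity, $\mathbf d_t$ drifts by only $O(\delta)$ per period. This proves the first relation of (21) at $t+1$. The second follows from Lemma B.4, since the accumulated relative error is $O(T^2\delta)=O(1/T)$.

For large $T$, (21) at any time implies the weaker conditions at that time. Indeed, for $l<j$,

$$\lambda_{l,t}\le\lambda_{l,t_l+T}\le C\lambda_{l,0}e^{-2\gamma T}\le C\delta^2\lambda_{j,t}.$$

This closes the induction within the phase.

*Arrival of the next mode.* Let $j\ge2$ and $\bar t=t_j-2=t_{j-1}+T$. Assume the lemma through time $\bar t$. For $t\le\bar t$, (18) and (20) give

$$\|E_tu_t\|\le k\lambda_{j-1,0}+(\beta+k\delta)\|E_tu_t\|.$$

As $\beta<1$, we get $\|E_tu_t\|\le C\delta^2\lambda_{j,0}$. Induction on $t$, using (19) and (20), then yields

$$\epsilon_{j,t}\le C\delta^2\bar\pi_{j,t},\qquad \lambda_{j,t+1}\ge\tfrac12\lambda_{j,0}\qquad(t\le\bar t). \tag{22}$$

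Let $\xi_t=\max_{l\ne j}|\langle\hat z_{l,t},\hat z_{j,t}\rangle|$. Then $\xi_0=0$, and (16) gives $\xi_{t+1}\le C(\xi_t+\epsilon_{j,t})$. Since $\bar\pi_{j,t}$ grows by the factor $1/\delta$ at each step, summing a geometric series gives

$$\xi_{t+1}\le C\delta^2\bar\pi_{j,t}\qquad(t\le\bar t). \tag{23}$$

Suppose that equality holds in (20) at some $t<\bar t$. Apply $Q_t$ to (18). By (22), (23) and the bound on the shares,

$$|\langle\hat z_{j,t+1},Q_tE_tu_t\rangle|\ge c\,\bar\pi_{j,t}\|E_tu_t\|.$$

By (16) and (17), $P_tu_{t+1}$ is parallel to $Q_tE_tu_t$ and has norm at least $c$. Hence $\epsilon_{j,t+1}\ge c\,\bar\pi_{j,t}$. But (22) gives $\epsilon_{j,t+1}\le C\delta\bar\pi_{j,t}$, a contradiction. So equality holds at $\bar t$, that is, $\pi_{j,\bar t}=\beta$.

*The two steps between phases.* At time $\bar t$, every share other than those of modes $j-1$ and $j$ is $O(\delta)$. By (23), these two modes are orthogonal up to $O(\delta)$. Therefore

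$$v_{\bar t+1}=\pm\sqrt{1-\beta^2}\,\hat z_{j-1,\bar t}\pm\beta\hat z_{j,\bar t}+O(\delta).$$

Since $q+3$ divides $T$, we have $\mathbf d_{\bar t}=\mathbf a^*+O(T\delta)$. The alignment in (21) and Lemma B.4(ii) give

$$\langle v_{\bar t},v_{\bar t+1}\rangle^2=(1-\beta^2)a_q^*+O(T\delta)=\beta^2+O(T\delta).$$

By (15) and the recurrence for $a_j^*$, it follows that $\mathbf d_{\bar t+1}=\mathbf a^*+O(T\delta)$.

By (22), $\hat z_{j,\bar t+1}=\hat z_{j,\bar t}+O(\delta)$. Thus $|\langle v_{\bar t+1},\hat z_{j,\bar t+1}\rangle|=\beta+O(\delta)$, and $\epsilon_{j,\bar t+1}\ge c$. At time $\bar t+1$, term $j$ of (18) therefore has norm at least $c\lambda_{j,0}$. The earlier terms have norm at most $\delta^2\lambda_{j,0}$, and the later shares are at most $\delta$.

So $E_{\bar t+1}u_{\bar t+1}$ is aligned with $z_{j,\bar t+1}$, and the claims at time $t_j-1$ hold. It also follows that

$$\langle v_{\bar t+1},v_{\bar t+2}\rangle^2=\beta^2+O(\delta).$$

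Now (15) gives $\mathbf d_{t_j}=\mathbf a^*+O(T\delta)$. By (16) and (17), $\lambda_{j,t_j}\asymp\lambda_{j,0}$, and $P_{t_j-1}v_{t_j}$ is aligned with $z_{j,t_j}$. This is (21) at $t_j$. ∎

*Proof of Theorem 5.1.* By (17) and Lemma B.5, each step with index $t_j+i<t_k+T$, where $0\le i\le T+1$, satisfies

$$\|s_{t_j+i+1}\|\ge c\,\delta^{2k}e^{-2\gamma i}\|s_{t_j+i}\|.$$

Multiply these inequalities, and use Lemma B.2 and $\|s_t\|\asymp\|x_t\|$. The result is

$$\ln\frac{\|x_{t_k+T}\|}{\|x_{-q}\|}\ge-k\gamma T^2-CT\ln T.$$

Given the horizon $t$, choose the smallest admissible $T$ with $kT\ge t$. Then $T=t/k+O(1)$, and the run has at least $t$ iterations. The errors decrease, so the relative error after $t$ iterations is at least $\exp(-\gamma t^2/k-Ct\ln t)$. The reductions of Section B.1 complete the proof. ∎
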